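\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\scA}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OS}{\mathsf{OS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{MCMC Learning Without a Discrete Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanade and Mossel showed how to learn functions that are concentrated on the top
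eigenvectors of a Gibbs sampler, provided that its spectrum is discrete and that
a useful basis is supplied.

We remove both hypotheses for all distributions with bounded marginals whose
Gibbs sampler keeps an optimal spectral gap under pinning. For a Markov random
field of bounded degree, functions that are $\epsilon$-close to the span of the
eigenvectors with eigenvalue at least $1-K/n$ are agnostically learnable in time
$n^{O(K)}\poly(1/\epsilon)$. In the recent low-degree theory of Chandrasekaran,
Gaitonde, Moitra and Vasilyan, the exponent of $n$ grows polynomially with
$1/\epsilon$. An example shows that an optimal spectral gap without pinning is
not enough.

We also prove that Fourier tail bounds for the uniform distribution transfer to
these fields, over any alphabet, with a constant factor loss in the degree. This
gives the optimal degree bound for $\mathsf{AC}^0$ under the hard-core model up
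to the uniqueness threshold and under proper colorings with at least $11\Delta/6$
colors.
\end{abstract}

\section{Introduction}

The eigenvectors of the Gibbs sampler are to a Markov random field (MRF) what
parities are to the uniform distribution. Kanade and Mossel~\cite{KM} turned
this analogy into a learning algorithm. Their analysis rests on two hypotheses
about the spectrum which, as far as we know, have not been verified for the
standard interacting models. We prove that the algorithm succeeds without them
under a standard mixing condition.

\subsection{Learning with Eigenvectors}

Let $P$ be the transition matrix of the sampler. The algorithm of~\cite{KM}
performs regression on the features $P^tg$, which can be evaluated by
simulation; here $g$ ranges over a collection $\G$ of simple functions. Their
main theorem states that each top eigenvector is within $\epsilon$ of a
combination of these features with total weight
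\begin{equation}\label{eq:km}
 (2\alpha Nk)^{\Theta((1+c)^{k+1})}\,\epsilon^{-(1+c)^k}.
\end{equation}
It assumes a \emph{discrete spectrum}: the top eigenvalues are at least
$\gamma^c$ and form $k$ blocks of size at most $N$, each followed by a drop by a
factor $\gamma$. It also assumes a \emph{useful basis}: for each block, some
square matrix of inner products between members of $\G$ and the eigenvectors of
the block has least singular value at least $1/\alpha$. \medskip

\noindent{\bf Question 1:} {\em Do the mixing properties of the sampler already
guarantee such a representation?}

\subsection{Learning with Polynomials}

The strongest results to date are due to Chandrasekaran, Gaitonde, Moitra and
Vasilyan~\cite{CGMV}, who use polynomials in place of eigenvectors. They consider
distributions on $\{-1,1\}^n$ that satisfy a Poincar\'e inequality, with gap
$\sigma$, under every pinning. They show that functions which are stable under
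resampling a random block have low-degree approximations. For Ising models they
deduce algorithms for halfspaces, $\mathsf{AC}^0$ and other classes.

Let $V_K$ be the span of the eigenvectors of $P$ with eigenvalue at least
$1-K/n$. For functions that are $\epsilon$-close to $V_K$, their stability
criterion gives running time $n^{\tilde O((K/\epsilon)^{1/\sigma})}$. This
improves to $n^{\tilde O(K/\epsilon)}$ for bounded-degree fields and several
families of dense Ising models. Under the uniform distribution, by contrast, the
exponent is $O(K)$ for every $\epsilon$. \medskip

\noindent{\bf Question 2:} {\em Can one learn under an MRF with the same
exponents as under the uniform distribution?}

\subsection{Our Contributions}

We answer both questions under the pinned Poincar\'e condition, for arbitrary
finite alphabets and with hard constraints allowed. In this summary the alphabet,
the gap $\sigma$, the lower bound on marginals and the maximum degree are fixed.
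\medskip

\noindent{\bf MCMC Learning}: Our main result (Theorem~\ref{thm:main}) is that,
for a bounded-degree MRF, every unit vector of $V_K$ is within $\epsilon$ of a
combination of the features $P^tg$, where $g$ is a conjunction on $O(K)$
variables. The total weight is $n^{O(K)}\epsilon^{-O(1)}$, and so is the running
time of the resulting agnostic learner (Theorem~\ref{thm:learn}). With no
graphical structure at all, the bound is $n^{O(K^{1/\sigma})}\epsilon^{-O(1)}$.
In both cases the accuracy has left the exponent of $n$. Under the original
hypotheses of~\cite{KM}, with $\gamma^c\ge1/2$, we also reduce both exponents
in~\eqref{eq:km} to $O(c)$ (Theorem~\ref{thm:window}). \medskip

\noindent{\bf Eigenvalues and Degree}: For a bounded-degree MRF, unit vectors of
$V_K$ are within $\epsilon$ of polynomials of degree $O(K+\log(1/\epsilon))$.
Moreover, the total influence of any function equals its average degree up to
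constant factors (Theorem~\ref{thm:degree}). The main new tool is an operator
inequality: one sweep of the Gibbs sampler contracts every function at least as
much as resampling a random block of constant density (Lemma~\ref{lem:sweep}).
\medskip

\noindent{\bf Two Obstructions}: Without a degree bound, a top eigenvector may
need polynomials of degree $\Omega(1/\epsilon)$, so MCMC features can be
exponentially more economical than low-degree monomials
(Proposition~\ref{prop:parity}). Without pinning, our main theorem fails even for
an MRF on a path whose sampler has gap $\Omega(1/n)$
(Proposition~\ref{prop:cover}). \medskip

\noindent{\bf Learning Circuits and Halfspaces}: Fourier tail bounds transfer
from the uniform distribution to bounded-degree MRFs with a constant factor loss
in degree (Theorem~\ref{thm:transfer}). Circuits of size $s$ and depth $d$ thus
have approximations of degree $O(\log^{d-1}s\cdot\log(1/\epsilon))$, as in the
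uniform case. Polylogarithmic degree persists with no graphical structure, if all
conditional probabilities are bounded below (Theorem~\ref{thm:ac0}).

\subsection{Related Work}

The closest work is~\cite{CGMV}. Besides the results above, it shows under the
same structural assumptions that functions orthogonal to degree $r$ have Rayleigh
quotient $\Omega(r)$, and that the eigenvalues of the sampler are comparable to
those of the cube. We use its method of following a function as coordinates are
erased, which its authors trace to Klartag and Putterman~\cite{KP}. The second
assertion of our Lemma~\ref{lem:erase} is a version of its decay theorem. Miao
and Yin~\cite{MY} bound the error of approximation at every degree by the
Dirichlet form, assuming spectral stability of the field dynamics. Inequalities
of this kind give an error that is polynomially small in the degree;
Theorem~\ref{thm:degree} gives an exponentially small one on $V_K$.

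Linial, Mansour and Nisan~\cite{LMN} learned $\mathsf{AC}^0$ under the uniform
distribution, and Tal~\cite{Tal} proved the optimal tail bound. Degree
$\log^{O(d)}(n/\epsilon)$ was obtained in~\cite{CGMV} for high-temperature Ising
models, and in its first version for strong spatial mixing on graphs of
polynomial growth. Feng, Yang, Yu and Zhang~\cite{FYYZ} obtained it for locally
sampleable models, including the hard-core model with fugacity bounded below
$1/(\Delta-1)$. Our reduction from product spaces to the cube is that
of~\cite{BOW,FYYZ}. Comparing single-site and block updates through the
components of a random set goes back at least to~\cite{CLV}.

\section{Preliminaries}

Let $\pi$ be a distribution on $\scA^n$, where $|\scA|=q$ and $n\ge2$. Inner
products and unmarked norms are those of $L^2(\pi)$. Throughout,
$0<\epsilon\le1/2$. For $S,A\subseteq[n]$ put
\[
 E_Sf=\E[f\mid x_S],\qquad R_A=E_{[n]\setminus A},\qquad
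 L_A=\sum_{i\in A}(I-R_i),\qquad L=L_{[n]}.
\]
Thus $R_A$ is the orthogonal projection that resamples $A$. The Gibbs sampler has
transition matrix $P=I-L/n$, whose spectrum lies in $[0,1]$. The space $V_K$ is
spanned by the eigenvectors of $L$ with eigenvalue at most $K$.

Let $\G_r$ be the set of conjunctions $\mathbf 1[x_S=a]$ with $|S|\le r$. Its
span $\Pol_r$ is the space of polynomials of degree at most $r$, and
$\dist_r(f)$ denotes the $L^2(\pi)$ distance from $f$ to $\Pol_r$.

\begin{definition}
The distribution $\pi$ has \emph{pinned gap} $\sigma\in(0,1]$ if
\begin{equation}\label{eq:gap}
 \sigma\norm{f-R_Af}^2\le\ip{f}{L_Af}=\sum_{i\in A}\norm{f-R_if}^2
 \qquad\text{for all $A$ and $f$.}
\end{equation}
It is \emph{$b$-bounded} if every probability $\pi(x_S=a)$ is either $0$ or at
least $b^{|S|}$.
\end{definition}

Condition~\eqref{eq:gap} says that the sampler on $A$ has gap at least
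$\sigma/|A|$ for every feasible assignment outside $A$. It is the pinned
Poincar\'e condition of~\cite{CGMV}.

We call $\pi$ an \emph{MRF of degree $\Delta$} if it is a product of nonnegative
clique potentials on a graph of maximum degree at most $\Delta$. If $A$ and $A'$
are disjoint and no edge joins them, then $x_A$ and $x_{A'}$ are independent
given the other coordinates. Hence
\begin{equation}\label{eq:commute}
 R_AR_{A'}=R_{A'}R_A=R_{A\cup A'}.
\end{equation}
In particular, if $A$ is an independent set, then $x_A$ has a product law given
the rest. Every $f$ then has an orthogonal Efron--Stein decomposition
$f=\sum_{T\subseteq A}f_T$ in the variables of $A$ \cite[Section~8.3]{OD}, and
$L_Af_T=|T|f_T$.

We use the polynomial $\varphi_m(y)=\sum_{j\ge m/2}\binom mjy^j(1-y)^{m-j}$,
which maps $[0,1]$ to itself. By Hoeffding's inequality it is at most $e^{-m/8}$
on $[0,\frac14]$ and at least $1-e^{-m/8}$ on $[\frac34,1]$. Its monomials have
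degrees in $[m/2,m]$, and the absolute values of its coefficients sum to at most
$3^m$.

\subsection{Spin Systems}\label{sec:examples}

Consider a spin system of degree $\Delta$. Suppose that under every pinning the
feasible configurations are connected by single-site changes, the nonzero
marginals are at least $b$, and the influence matrix has largest eigenvalue at
most $\eta$. Then its sampler has gap $\Omega_{\Delta,b,\eta}(1/n)$
(\cite[Theorem~1.9]{CLV}; see also~\cite{BCC}). These hypotheses are inherited by
pinnings, so the pinned gap is bounded below independently of $n$. They are known
to hold for the following models with fixed parameters:
\begin{itemize}
\item the Ising model with $(\Delta-1)\tanh|\beta|<1$, the hard-core model with
fugacity less than $(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, and the
monomer-dimer model with any fugacity (see~\cite{CLV});
\item uniform proper $q$-colorings with $\Delta\ge3$ and
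$q\ge11\Delta/6$~\cite{BCC,Liu}.
\end{itemize}

\section{Learning Model}\label{sec:model}

We use the i.i.d.\ model of~\cite{KM}. The learner receives independent examples
$(x,y)$, where $x\sim\pi$ and the label $y\in\{-1,1\}$ has an arbitrary
conditional law. It may call the oracle $\OS(x)$, which returns a sample from
$P(x,\cdot)$. Put $\opt=\min_{f\in\F}\Pr[f(x)\ne y]$. To \emph{agnostically
learn} $\F$ up to error $\epsilon$ is to output, with probability $1-\delta$, a
hypothesis with error at most $\opt+\epsilon$. As in~\cite{KM}, the hypothesis
may be randomized and may call the oracle.

If every $f\in\F$ is within $\epsilon/2$ of $\Pol_r$ in $L^1(\pi)$, then $L_1$
polynomial regression achieves this in time
$\poly((qn)^r,1/\epsilon,\log(1/\delta))$ without the oracle~\cite{KKMS}.

\section{Harmonic Analysis without a Discrete Spectrum}\label{sec:eigen}

We first show that drops in the spectrum are unnecessary, and then that
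conjunctions always form a suitable basis. The proofs for this section are in
Appendix~\ref{app}.

\subsection{Representing Eigenvectors through Windows}

In this subsection $P$ is any reversible transition matrix with nonnegative
spectrum. We replace the separated blocks of~\cite{KM} by overlapping windows.

\begin{definition}\label{def:window}
A finite set $\G$ of functions with $\norm g_\infty\le1$ is
\emph{$(\alpha,\gamma,\lambda_*)$-useful} if the following holds for every
$\lambda\in[\lambda_*,1]$. Each $f$ in the span of the eigenvectors with
eigenvalue in the open interval $(\gamma^{1/2}\lambda,\gamma^{-1/2}\lambda)$
satisfies $\max_{g\in\G}|\ip fg|\ge\norm f/\alpha$.
\end{definition}

\begin{theorem}\label{thm:window}
Let $\G$ be $(\alpha,\gamma,\lambda_*)$-useful, where $\gamma<1$, $c\ge1$ and
$1\ge\lambda_*\ge\gamma^c\ge1/2$. Every unit vector $f$ in the span of the
eigenvectors with eigenvalue at least $\lambda_*$ has a representation
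\begin{equation}\label{eq:rep}
 \Big\Vert f-\sum_{t\le\tau,\ g\in\G}\beta_{t,g}P^tg\Big\Vert\le\epsilon,
 \qquad\sum_{t,g}|\beta_{t,g}|\le B,
\end{equation}
with $B=(c\alpha/\epsilon)^{O(c)}$ and
$\tau=O(\log(c\alpha/\epsilon)/\log(1/\gamma))$.
\end{theorem}

Under the hypotheses of~\cite{KM}, take $\lambda_*$ to be the last eigenvalue of
the $k$th block. The eigenvalues in any one window then belong to a single block,
so their basis is $(\alpha\sqrt N,\gamma,\lambda_*)$-useful. For
$\gamma^c\ge1/2$, Theorem~\ref{thm:window} therefore replaces~\eqref{eq:km} by
$(c\alpha N/\epsilon)^{O(c)}$.

\subsection{Conjunctions Form a Useful Basis}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\pi$ be $b$-bounded with pinned gap $\sigma$, and let $1\le K\le n/2$. Put
\[
 r=\big\lceil(2/\sigma)(4K/\sigma)^{1/\sigma}\big\rceil\ \text{ in general},
 \qquad
 r=\lceil CK\rceil\ \text{ if $\pi$ is an MRF of degree $\Delta$},
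\]
where $C$ depends only on $\sigma$ and $\Delta$. Every unit vector $f\in V_K$ has
a representation~\eqref{eq:rep} with $\G=\G_r$,
\[
 B=(n/b)^{O(r)}\epsilon^{-O(1)},\qquad
 \tau=O\Big(\frac nK\big(r\log(n/b)+\log(1/\epsilon)\big)\Big).
\]
The implied constants are absolute.
\end{theorem}

The order $r=O(K)$ is optimal. Under the uniform distribution $V_K$ contains the
parities of size $\lfloor K\rfloor$, and these are orthogonal to $P^tg$ for every
shorter conjunction $g$.

The proof studies the quantity
\[
 u_f(\rho)=\E_S\norm{E_Sf}^2,
\]
where $S$ contains each coordinate independently with probability $\rho$. For
$\rho$ near $1$ it measures the stability of $f$. For $\rho$ near $0$ it measures
the correlation of $f$ with short conjunctions. The first lemma, which follows
the approach of~\cite{CGMV}, connects the two ranges.

\begin{lemma}\label{lem:erase}
Let $\pi$ have pinned gap $\sigma$, and let $0<p<1$ and $D\ge0$.
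\begin{enumerate}
\item[(i)] If $\norm f=1$ and $u_f(1-p)\ge\exp(-\sigma p^{1/\sigma}D)$, then
$u_f(\rho)\ge\rho^D$ for $0<\rho\le1-p$.
\item[(ii)] If $g\perp\Pol_r$, then
$u_g(1-p)\le\exp(-\sigma p^{1/\sigma}r)\norm g^2$.
\end{enumerate}
\end{lemma}

The loss $p^{1/\sigma}$ is harmless when $p$ is a constant, and the second lemma
lets us take it so. A \emph{sweep} is an operator
$W=e^{-t_1L_{A_1}}\cdots e^{-t_mL_{A_m}}$, where $A_1,\dots,A_m$ partition $[n]$
and every $t_j$ lies in $[\frac12,2]$. For instance, $e^{-L}$ is a sweep. Set
\[
 p_0=\tfrac12(\sigma/16)^{\Delta^2+1},\qquad\theta=\sigma p_0^{1/\sigma}.
\]

\begin{lemma}\label{lem:sweep}
Let $\pi$ be an MRF of degree $\Delta$ with pinned gap $\sigma$. For every sweep
$W$, every $f$ and every integer $r\ge0$,
\[
 \norm{Wf}^2\le u_f(1-p_0)\qquad\text{and}\qquad
 \dist_r(Wf)\le e^{-\theta r/2}\norm f.
\]
\end{lemma}

Theorem~\ref{thm:main} supplies what the algorithm of~\cite{KM} needs. We recall
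that algorithm in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Inputs}: $r,\tau,B,T$, the oracle $\OS$, and examples $(x^j,y^j)$.
\smallskip

{\bf Features}: For $t\le\tau$ and $g\in\G_r$, let $\Phi_{t,g}(x)$ be the average
of $g$ over the endpoints of $T$ independent $t$-step runs from $x$. Use fresh
runs at every evaluation. \smallskip

{\bf Regression}: Minimize $\sum_j|w\cdot\Phi(x^j)-y^j|$ subject to
$\sum_{t,g}|w_{t,g}|\le B$. \smallskip

{\bf Prediction}: Output $\sign(w\cdot\Phi(x)-\xi)$, with $\xi$ uniform in
$[-1,1]$.
\end{minipage}}
\caption{The algorithm of Kanade and Mossel, run on conjunctions.\label{fig:alg}}
\end{figure}

\begin{theorem}\label{thm:learn}
Let $\pi$, $K$ and $r$ be as in Theorem~\ref{thm:main}. Let $\F$ be a class of
boolean functions, each within $\epsilon/2$ of $V_K$ in $L^2(\pi)$. The algorithm
of Figure~\ref{fig:alg} agnostically learns $\F$ up to error $\epsilon$. Its
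running time, its sample size and the time to evaluate its hypothesis are at most
$(qn/b)^{O(r)}\poly(1/\epsilon,\log(1/\delta))$.
\end{theorem}

\subsection{Eigenvalues and Degree}

On the uniform cube $V_K=\Pol_K$ for integer $K$, and the total influence
$\ip f{Lf}$ equals $\sum_S|S|\hat f(S)^2=\sum_{r\ge0}\dist_r(f)^2$. Both facts
have counterparts for MRFs.

\begin{theorem}\label{thm:degree}
Let $\pi$ be an MRF of degree $\Delta$ with pinned gap $\sigma$.
\begin{enumerate}
\item[(i)] If $K\ge0$ and $f\in V_K$, then
$\dist_r(f)\le e^{K-\theta r/2}\norm f$ for all $r$.
\item[(ii)] There is $C=C(\sigma,\Delta)$ such that every $f$ satisfies
\[
 \frac{\ip f{Lf}}{\Delta+1}\le\sum_{r\ge0}\dist_r(f)^2\le C\ip f{Lf}.
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Part (i) of Theorem~\ref{thm:degree} needs the degree bound, whereas
Theorem~\ref{thm:main} does not.

\begin{proposition}\label{prop:parity}
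For $n\ge3$, the distribution $\pi(x)=2^{-n}(1+\frac12\prod_ix_i)$ on
$\{-1,1\}^n$ is $\frac14$-bounded and has pinned gap $\frac13$. It has a unit
eigenvector $\nu\in V_1$ with $\dist_{n-2}(\nu)\ge1/(5n)$.
\end{proposition}

At accuracy $1/(6n)$, this eigenvector needs degree $n-1$, although $\poly(n)$
MCMC features suffice. The next example shows that pinning cannot be dropped.

\begin{proposition}\label{prop:cover}
For infinitely many $n$ there is an $\Omega(1)$-bounded MRF on the $n$-vertex
path, with $16$ symbols, whose sampler has gap $\Omega(1/n)$ and for which some
unit vector $\nu\in V_{32}$ has the following properties. Its distance from
$\Pol_{\lfloor n/100\rfloor}$ is at least $0.9$. Every
representation~\eqref{eq:rep} of $\nu$ with $\epsilon=1/2$ and
$\G=\G_{\lfloor n/200\rfloor}$ has $B\ge e^{\Omega(\sqrt n)}$, whatever the value
of $\tau$.
\end{proposition}

Our constants are large, of order $(2/\sigma)^{O(\Delta^2/\sigma)}$, and we have
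not optimized them. For the dense Ising models of~\cite{CGMV}, our bound improves
the dependence on $\epsilon$ but has $K^{1/\sigma}$ where theirs has $K$. Like
that paper, we do not treat models for which only an unpinned gap is known.

\section{Learning Circuits and Halfspaces}

For $f:\scA^n\to\{-1,1\}$ and $x,x'\in\scA^n$, define the \emph{section}
$f_{x,x'}(z)=f(x^z)$ on $\{-1,1\}^n$. Here $x^z_i=x_i$ if $z_i=1$, and
$x^z_i=x'_i$ otherwise. Let $\Tail_k(f)$ be the largest Fourier weight above
degree $k$ of any section. Let $\NS_p(f)$ be the largest noise sensitivity of any
section when each bit is flipped with probability $p$. Both quantities refer only
to the uniform distribution.

\begin{theorem}\label{thm:transfer}
Let $\pi$ be an MRF of degree $\Delta$ with pinned gap $\sigma$. There is an
integer $C=C(\sigma,\Delta)$ such that, for all boolean $f$, integers $k\ge1$ and
$0<p\le1/2$,
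\[
 \dist_{Ck}(f)\le C\big(\sqrt{\Tail_k(f)}+e^{-k}\big),\qquad
 \min_{h\in\Pol_{Ck}}\norm{f-h}_1\le C\big(\NS_p(f)+e^{-pk}\big).
\]
\end{theorem}

\begin{proof}
Fix an independent set $A$ and write $f=\sum_{T\subseteq A}f_T$. Draw $x\sim\pi$
and obtain $x'$ by resampling $A$. Given the coordinates outside $A$, the random
variables $f_T(x^z)$ are orthogonal for distinct pairs $(T,z_T)$. Therefore
\[
 \E\,\widehat{f_{x,x'}}(U)^2=\sum_{U\subseteq T\subseteq A}2^{-|T|}\norm{f_T}^2.
\]
If $|T|>2k$, at least half of the subsets of $T$ have size greater than $k$. Also
$\sum_{U\subseteq T}2^{-|T|}(1-2p)^{|U|}=(1-p)^{|T|}\le e^{-p|T|}$. Hence
\begin{equation}\label{eq:local}
 \sum_{|T|>2k}\norm{f_T}^2\le2\Tail_k(f),\qquad
 \norm{f-e^{-pL_A}f}_1=1-\ip f{e^{-pL_A}f}\le2\NS_p(f).
\end{equation}
The equality holds because $f$ is boolean and $|e^{-pL_A}f|\le1$, as
in~\cite{FKV}.

Partition $[n]$ into independent sets $A_1,\dots,A_m$, with $m\le\Delta+1$. For
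$0\le p\le1/2$ put
\[
 \Psi_j=e^{-pL_{A_j}}\,\varphi_{8k}\big(e^{-L_{A_j}/(8k)}\big),\qquad
 \Psi=\Psi_1\cdots\Psi_m.
\]
Each $\Psi_j$ is a contraction of $L^2(\pi)$. It is also a combination of
operators $e^{-tL_{A_j}}$ with $t\in[\frac12,\frac32]$, of total weight at most
$3^{8k}$. So $\Psi$ is a combination of sweeps, and Lemma~\ref{lem:sweep} gives
\[
 \dist_{Ck}(\Psi f)\le3^{8km}e^{-\theta Ck/2}\le e^{-k}
\]
for a suitable $C$. It remains to compare $\Psi f$ with $f$.

For $0\le\ell\le2k$ we have $e^{-\ell/(8k)}\ge3/4$, and so
$\varphi_{8k}(e^{-\ell/(8k)})\ge1-e^{-k}$. With $p=0$, telescoping
and~\eqref{eq:local} give
\[
 \norm{f-\Psi f}\le\sum_j\norm{f-\Psi_jf}\le m\big(e^{-k}+\sqrt{2\Tail_k(f)}\big),
\]
which proves the first claim.

With $p>0$, the operator norm of $\Psi_j-e^{-pL_{A_j}}$ is at most
$\max(e^{-k},e^{-2pk})\le e^{-pk}$. Thus $\Psi f$ is within $me^{-pk}$ of
$e^{-pL_{A_1}}\cdots e^{-pL_{A_m}}f$. The factors of this product contract
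$L^1(\pi)$. By telescoping and~\eqref{eq:local}, the latter function is within
$2m\NS_p(f)$ of $f$ in $L^1(\pi)$.
\end{proof}

A circuit over $\scA^n$ has unbounded fan-in AND and OR gates, and its inputs are
predicates of single coordinates. A halfspace is a function
$\sign(\sum_iw_i(x_i))$.

\begin{corollary}
Let $\pi$ be an MRF of degree $\Delta$ with pinned gap $\sigma$, for example any
model of Section~\ref{sec:examples}. The following classes are agnostically
learnable up to error $\epsilon$ in time $(qn)^{O(r)}\poly(\log(1/\delta))$,
without knowledge of $\pi$:
\begin{enumerate}
\item[(i)] circuits of size $s$ and depth $d$, with
$r=O_{\sigma,\Delta,d}(\log^{d-1}(2s)\log(1/\epsilon))$;
\item[(ii)] halfspaces, with $r=O_{\sigma,\Delta}(\epsilon^{-2}\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sections of a circuit are circuits of no greater size and depth. So
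$\Tail_k(f)\le2\cdot2^{-k/O_d(\log^{d-1}(2s))}$ by~\cite{Tal}. Sections of a
halfspace are halfspaces, so $\NS_p(f)=O(\sqrt p)$ by Peres's theorem
\cite[Section~5.5]{OD}. Apply Theorem~\ref{thm:transfer} and polynomial
regression (Section~\ref{sec:model}).
\end{proof}

For circuits we can dispense with the graph, at the price of a larger power of
the logarithm. The reason is that the switching lemma does not require
independence.

\begin{theorem}\label{thm:ac0}
Let $\pi$ have full support on $\{-1,1\}^n$ and pinned gap $\sigma$. Suppose that
each coordinate takes each value with probability at least $b$, given all other
coordinates. If $f$ is computed by a circuit of size $s$ and depth $d$, then
$\dist_r(f)\le\epsilon$ for some $r=(\log_2(s/\epsilon)/b)^{O(d/\sigma)}$.
\end{theorem}

\begin{proof}
Put $k=\lceil\log_2(4s/\epsilon^2)\rceil$ and $p=b/(16k)$. Draw $x\sim\pi$. Leave
each coordinate free independently with probability $p$, and fix the others
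according to $x$.

For a DNF of width $k$, call a restriction bad if the restricted formula has
decision tree depth at least $k$. Razborov's encoding (see~\cite{Th}) maps the
bad restrictions injectively to pairs. Each pair consists of an extension that
fixes exactly $k$ more variables and a label from a set of size $(4k)^k$. Under
our distribution, the extension is at least $(b(1-p)/p)^k$ times as likely as the
original restriction. So a bad restriction has probability at most
$(8kp/b)^k=2^{-k}$. The same holds for CNFs.

The lower bound $b$ survives conditioning, so we can repeat this step $d$ times,
once for each layer of gates. The final set $S$ of fixed coordinates is
independent of $x$ and omits each coordinate independently with probability
$p^d$. Except with probability $s2^{-k}\le\epsilon^2/4$ over $(S,x_S)$, the
restriction of $f$ is a decision tree of depth at most $k$.

Let $g$ be the component of $f$ orthogonal to $\Pol_r$, so that
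$\norm g^2=\E[E_S(fg)]$. By Cauchy--Schwarz, the exceptional restrictions
contribute at most $\epsilon\norm g/2$. For any other restriction, $f$ is a
signed sum of at most $2^k$ conjunctions $h$, each on a set $U$ of at most $k$
variables. A uniformly random $S'\subseteq[n]$ contains $U$ with probability at
least $2^{-k}$, so Jensen's inequality gives
\[
 |E_S(hg)|^2\le E_S[(E_{S\cup U}g)^2]\le2^k\,\E_{S'}E_S[(E_{S\cup S'}g)^2].
\]
Sum over the conjunctions, average, and apply Lemma~\ref{lem:erase}(ii):
\[
 \norm g^2\le\frac\epsilon2\norm g+2^{3k/2}\sqrt{u_g(1-p^d/2)}
 \le\Big(\frac\epsilon2+2^{3k/2}e^{-\sigma(p^d/2)^{1/\sigma}r/2}\Big)\norm g.
\]
For $r=\lceil3k\sigma^{-1}(2/p^d)^{1/\sigma}\rceil$, the second term in
parentheses is at most $2^{-k/2}\le\epsilon/2$.
\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:eigen}}\label{app}

\subsection{Proof of Theorem~\ref{thm:window}}

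\begin{proof}
Write eigenvalues as $\gamma^z$ with $z\in[0,\infty]$. Split
$f=\sum_{j=0}^{\lfloor4c\rfloor}f_j$, where $f_j$ is the spectral component with
$z\in[j/4,(j+1)/4)$. Fix $j$ with $f_j\ne0$. Then $\gamma^{j/4}\ge\lambda_*$, so
Definition~\ref{def:window} applies to the window $|z-j/4|<1/2$.

Let $\Pi$ be the spectral projection onto this window. The convex hull of
$\{\pm\Pi g:g\in\G\}$ has support function at least $1/\alpha$ on unit vectors of
the window, so it contains the ball of radius $1/\alpha$ there. Hence
$f_j=\Pi h_j$ for some combination $h_j$ of members of $\G$ with total weight at
most $\alpha$. In particular $\norm{h_j}\le\alpha$.

We now filter out the part of $h_j$ outside the window. Let
$s=\lceil1/(c\ln(1/\gamma))\rceil$. Since $\gamma^c\ge1/2$, the number
$\omega=s\ln(1/\gamma)$ lies in $[1/c,2/c]$. The eigenvalues of $P^s$ are
$e^{-\omega z}$. Let $J$ be the image of $[j/4,(j+1)/4]$ under
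$z\mapsto e^{-\omega z}$. For $z$ outside the window, the distance from
$e^{-\omega z}$ to $J$ is at least
$\frac\omega4e^{-\omega(c+1/2)}\ge1/(100c)$.

Jackson's theorem approximates a $\Lambda$-Lipschitz function on $[0,1]$ within
$O(\Lambda/d)$ by a polynomial of degree $d$. Apply it, with error $1/8$, to the
piecewise linear function that equals $7/8$ on $J$ and $1/8$ at distance
$1/(100c)$ or more from $J$. We obtain a polynomial $\psi:[0,1]\to[0,1]$ of
degree $O(c)$ that is at least $3/4$ on $J$ and at most $1/4$ outside the window.
Therefore
\[
 \norm{\varphi_m(\psi(P^s))h_j-f_j}\le e^{-m/8}\norm{h_j}\le\alpha e^{-m/8}.
\]
Take $m=\lceil8\ln(5c\alpha/\epsilon)\rceil$ and sum over the at most $5c$ values
of $j$. The total error is at most $\epsilon$.

The polynomial $\varphi_m\circ\psi$ has degree $O(cm)$ and is bounded by $1$ on
$[0,1]$. Expanding it in the Chebyshev polynomials of $[0,1]$ shows that its
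coefficients have total absolute value $e^{O(cm)}$. Thus
$B\le5c\alpha e^{O(cm)}$ and $\tau=O(scm)$, as claimed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erase}}

\begin{proof}
Let $\norm f=1$, and write $u=u_f$ and $F(S)=E_Sf$. For a function $H$ of sets,
let $\partial_iH(S)=H(S\cup\{i\})-H(S\setminus\{i\})$. Then
$\frac d{d\rho}\E_SH=\sum_i\E_S\partial_iH$. By Pythagoras,
$\partial_i\norm F^2=\norm{\partial_iF}^2$. Hence
\[
 u'=\sum_i\E_S\norm{\partial_iF}^2,\qquad
 u''=\sum_{i\ne j}\E_S\,\partial_i\partial_j\norm F^2.
\]
Put $M(S)=\sum_{i\in S}\partial_iF(S)$. For $i\in S$ we have
$\ip F{\partial_iF}=\norm{\partial_iF}^2$, so $\E_S\ip FM=\rho u'$.

To compute $\E_S\norm M^2$, fix $i\ne j$, let $T=S\setminus\{i,j\}$, and put
\[
 v_{ij}=F(T\cup\{i\})-F(T),\qquad v_{ji}=F(T\cup\{j\})-F(T),\qquad
 z=F(T\cup\{i,j\})-F(T).
\]
We have $\ip z{v_{ij}}=\norm{v_{ij}}^2$, and likewise for $v_{ji}$. When
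$i,j\in S$, it follows that
\[
 \ip{\partial_iF}{\partial_jF}=\ip{z-v_{ji}}{z-v_{ij}}
 =\norm z^2-\norm{v_{ij}}^2-\norm{v_{ji}}^2+\ip{v_{ij}}{v_{ji}}
 =\partial_i\partial_j\norm F^2+\ip{v_{ij}}{v_{ji}}.
\]
The event $i,j\in S$ is independent of $T$. Consequently
\begin{equation}\label{eq:M}
 \E_S\norm M^2=\rho u'+\rho^2u''+\rho^2\sum_{i\ne j}\E_S\ip{v_{ij}}{v_{ji}}.
\end{equation}

We bound the last sum by the usual argument that a spectral gap implies spectral
independence~\cite{AJKPV}. Fix $S$, let $A=[n]\setminus S$, and let
$h=\sum_{i\in A}\partial_iF(S)$. Then $R_Ah=0$. For $i\in A$, only the $i$th
summand depends on $x_i$. So~\eqref{eq:gap} gives
$\sigma\norm h^2\le\sum_{i\in A}\norm{\partial_iF}^2$. When $i,j\in A$ we have
$\partial_iF=v_{ij}$. Expanding $\norm h^2$ and averaging over $S$ therefore
gives
\[
 (1-\rho)^2\sum_{i\ne j}\E_S\ip{v_{ij}}{v_{ji}}\le(1/\sigma-1)(1-\rho)u'.
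\]
Combine this with~\eqref{eq:M} and the Cauchy--Schwarz inequality
$(\rho u')^2\le u\,\E_S\norm M^2$. For $\kappa=\rho u'/u\ge0$ we obtain
\[
 \rho\kappa'=\frac{\rho u'+\rho^2u''}u-\kappa^2
 \ge-(1/\sigma-1)\frac{\rho\kappa}{1-\rho}.
\]
That is, $\kappa(\rho)(1-\rho)^{1-1/\sigma}$ is nondecreasing on $(0,1)$. Let
$\kappa_0$ be its value at $1-p$. Since $u(1)=1$,
\[
 -\ln u(1-p)=\int_{1-p}^1\frac{\kappa(\rho)}\rho\,d\rho
 \ge\kappa_0\,\sigma p^{1/\sigma}.
\]
Under the hypothesis of (i), this gives $\kappa_0\le D$, and hence $\kappa\le D$
on $(0,1-p]$. Integrating, $u(\rho)\ge u(1-p)(\rho/(1-p))^D$. As
$u(1-p)\ge e^{-pD}\ge(1-p)^D$, part (i) follows.

For (ii), normalize $\norm g=1$. We have $E_Sg=0$ whenever $|S|\le r$, so
$u_g(\rho)=O(\rho^{r+1})$ as $\rho\to0$. The conclusion of (i) fails for $D=r$,
and so its hypothesis fails too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}

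\begin{proof}
Expanding the exponentials shows that $W=\E w$, where $w$ is a random product of
the projections $R_i$. A site $i\in A_j$ occurs in $w$ a Poisson number of times
with mean $t_j$, independently of the other sites. By convexity,
$\norm{Wf}^2\le\E\norm{wf}^2$.

Give each site an independent coin with success probability $\sigma/4$. Call a
site \emph{idle} if it does not occur in $w$, \emph{good} if it occurs exactly
once and its coin succeeds, and \emph{bad} otherwise. The types of different
sites are independent. On $[\frac12,2]$ we have $e^{-t}\ge1/8$ and
$te^{-t}\ge1/4$, so each type has probability at least $\sigma/16$. A
\emph{component} is a connected component of the non-idle sites. Let $H$ be the
union of the components that contain only good sites. \medskip

\noindent{\bf Step 1: $\norm{Wf}^2\le\E\norm{R_Hf}^2$.}
By~\eqref{eq:commute}, $w=\prod_Qw_Q$, where $w_Q$ is the subword on the
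component $Q$. Suppose that $|Q|=\ell$ and that each site of $Q$ occurs once. We
use a crude form of the detectability lemma~\cite{AALV}. Let
$h=h_0,h_1,\dots,h_\ell=w_Qh$ be the successive projections of a function $h$.
Then
\[
 D:=\norm h^2-\norm{w_Qh}^2=\sum_{m=1}^{\ell}\norm{h_m-h_{m-1}}^2.
\]
If $R_i$ is applied at step $m$, then $h_m$ lies in its range, so
$\norm{h-R_ih}^2\le\norm{h-h_m}^2\le\ell D$. Now~\eqref{eq:gap} gives
$\sigma\norm{h-R_Qh}^2\le\ell^2D$. Since $\sigma/\ell^2\ge(\sigma/4)^\ell$,
\[
 w_Q^*w_Q\preceq\gamma_QR_Q+(1-\gamma_Q)I,\qquad\gamma_Q=(\sigma/4)^\ell.
\]
For all other components this holds with $\gamma_Q=0$. In both cases $\gamma_Q$
is the probability, given $w$, that $Q\subseteq H$, and these events are
conditionally independent. Operators belonging to distinct components commute,
and both sides of each inequality are positive semidefinite. We may therefore
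multiply the inequalities to get $w^*w\preceq\E[R_H\mid w]$. \medskip

\noindent{\bf Step 2: $H$ dominates a product set of density $p_0$.} We claim
that
\begin{equation}\label{eq:insert}
 \Pr[H=U\cup\{i\}]\ge2p_0\Pr[H=U]\qquad\text{whenever }i\notin U.
\end{equation}
Take an assignment of types with $H=U$, and modify it outside $U$ as follows.
Make $i$ good, make its neighbors idle, and make the non-idle sites at distance
two from $i$ bad. Now $U\cup\{i\}$ consists of good sites and all its outside
neighbors are idle. So it is contained in the new $H$.

Any other new component $Q'$ lies in an old component $Q$ that is disjoint from
$U$. If $Q'=Q$, it still has a bad site. Otherwise some $v\in Q'$ is adjacent to
a site of $Q\setminus Q'$, which must be $i$ or a neighbor of $i$. The site $v$
is not idle and lies outside $U\cup\{i\}$, so it is at distance exactly two from
$i$ and has been made bad. Thus the new $H$ equals $U\cup\{i\}$.

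The modification takes place in the ball of radius two around $i$, which has at
most $\Delta^2+1$ sites. Condition on the types outside this ball. If $H=U$ is
possible, then $H=U\cup\{i\}$ has conditional probability at least
$(\sigma/16)^{\Delta^2+1}=2p_0$. This proves~\eqref{eq:insert}.

It follows that $\Pr[i\in H\mid H\setminus\{i\}]\ge2p_0/(1+2p_0)\ge p_0$.
Revealing the sites one at a time, we can couple $H$ with a subset $A\subseteq H$
that contains each site independently with probability $p_0$. Then
$\norm{R_Hf}\le\norm{R_Af}$, and Step~1 gives $\norm{Wf}^2\le u_f(1-p_0)$.
\medskip

\noindent{\bf Step 3: the degree bound.} The adjoint $W^*$ is also a sweep. For a
unit vector $g\perp\Pol_r$, Lemma~\ref{lem:erase}(ii) now gives
$|\ip{Wf}g|\le\norm f\,\norm{W^*g}\le e^{-\theta r/2}\norm f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $f\in V_{2K}$ be a unit vector. In the general case take $p=\sigma/(4K)$.
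Averaging~\eqref{eq:gap} over a random set $A$ of density $p$ gives
\[
 1-u_f(1-p)\le p\ip f{Lf}/\sigma\le1/2.
\]
So Lemma~\ref{lem:erase}(i) applies with $D=\sigma^{-1}(4K/\sigma)^{1/\sigma}$.
For an MRF take $p=p_0$. Lemma~\ref{lem:sweep} gives
$u_f(1-p_0)\ge\norm{e^{-L}f}^2\ge e^{-4K}$, so Lemma~\ref{lem:erase}(i) applies
with $D=4K/\theta$. With $C=8/\theta$, we have $r=\lceil2D\rceil$ in both cases.

Take $\rho=n^{-2}$, which is at most $1-p$. Then $u_f(\rho)\ge n^{-r}$, whereas
\[
 \Pr[|S|>r]\le\binom n{r+1}n^{-2(r+1)}\le n^{-r}/2.
\]
Since $\norm{E_Sf}\le1$ always, some $S$ with $|S|\le r$ has
$\norm{E_Sf}^2\ge n^{-r}/2\ge n^{-2r}$. Some feasible assignment $a$ then has
$|\E[f\mid x_S=a]|\ge n^{-r}$. Hence
$|\ip f{\mathbf 1[x_S=a]}|\ge(b/n)^r$.

Put $\gamma=\lambda_*=1-K/n\ge1/2$. As $\gamma^{3/2}\ge1-2K/n$, every window in
Definition~\ref{def:window} lies in $V_{2K}$. So $\G_r$ is
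$((n/b)^r,\gamma,\lambda_*)$-useful. Apply Theorem~\ref{thm:window} with $c=1$,
and note that $\ln(1/\gamma)\ge K/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
This is the regression argument of~\cite{KKMS,KM}. Let $f\in\F$ attain $\opt$.
Apply Theorem~\ref{thm:main}, with error $\epsilon/8$, to the projection of $f$
on $V_K$, which has norm at most $1$. This gives $\tau$, $B\ge1$ and coefficients
$\beta$.

For every $x$, the feature $\Phi_{t,g}(x)$ has mean $P^tg(x)$ and variance at
most $1/T$. With $T=\lceil(8B/\epsilon)^2\rceil$, the triangle inequality gives
\[
 \E|\beta\cdot\Phi(x)-y|\le2\opt+\frac\epsilon2+\frac\epsilon8+\frac B{\sqrt T}
 \le2\opt+\frac{3\epsilon}4.
\]
The pairs $(\Phi(x^j),y^j)$ are i.i.d., and there are $M\le(\tau+1)(qn+1)^r$
features, each in $[0,1]$. We use the Rademacher bound for the $\ell_1$
ball~\cite{KST}. With $O(B^2\log(M/\delta)/\epsilon^2)$ examples, it shows that
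with probability $1-\delta$ every feasible $w$ has empirical loss within
$\epsilon/8$ of its true loss. The minimizer then has true loss at most
$2\opt+\epsilon$.

Finally, $\Pr_\xi[\sign(v-\xi)\ne y]\le|v-y|/2$ for all real $v$. So the
hypothesis has error at most $\opt+\epsilon/2$. All costs are polynomial in $M$,
$B$, $1/\epsilon$ and $\log(1/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:degree}}

\begin{proof}
For (i), write $f=e^{-L}h$ with $\norm h\le e^K\norm f$, and apply
Lemma~\ref{lem:sweep}.

For the upper bound in (ii) we may assume $\E f=0$. Let $f^{(r)}$ be the
component of $f$ orthogonal to $V_{\theta r/4}$. By (i),
$\dist_r(f)\le\norm{f^{(r)}}+e^{-\theta r/4}\norm f$. An eigenvalue $\lambda$ of
$L$ exceeds $\theta r/4$ for at most $1+4\lambda/\theta$ integers $r\ge0$. Hence
\[
 \sum_{r\ge0}\dist_r(f)^2\le\frac8\theta\ip f{Lf}
 +\Big(2+\frac2{1-e^{-\theta/2}}\Big)\norm f^2,
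\]
and $\norm f^2\le\ip f{Lf}/\sigma$ by~\eqref{eq:gap}.

For the lower bound, let $A$ be an independent set. A member of $\Pol_r$ has no
Efron--Stein component with $|T|>r$. Thus
\[
 \ip f{L_Af}=\sum_{r\ge0}\sum_{|T|>r}\norm{f_T}^2\le\sum_{r\ge0}\dist_r(f)^2.
\]
Sum this over a partition of $[n]$ into at most $\Delta+1$ independent sets.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parity}}

\begin{proof}
The density of $\pi$ with respect to the uniform distribution lies in
$[\frac12,\frac32]$, which gives $b=1/4$. Each term in~\eqref{eq:gap} is a
squared distance to a subspace that does not depend on $\pi$. The uniform
distribution has pinned gap $1$, so $\pi$ has pinned gap $1/3$.

Let $\chi=\prod_ix_i$. A direct computation gives
\[
 Lx_1=x_1-\tfrac12\chi x_1,\qquad L(\chi x_1)=(n-1)(\chi x_1-\tfrac12x_1).
\]
The characteristic polynomial on this plane is
$(1-\lambda)(n-1-\lambda)-(n-1)/4$, which has a root $\lambda\in(0,1)$. The
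corresponding eigenvector is $x_1+a\chi x_1$, where
$a=1/(2(n-1-\lambda))\in[\frac1{2n},\frac12]$. Its norm is at most $3/2$. Since
$\chi x_1$ is a parity of size $n-1$, its distance from $\Pol_{n-2}$ is at least
$a/\sqrt2$. Normalizing proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

\begin{proof}
Let $n\equiv1\pmod{31}$ be large, and let
$D=\{0,e_1,\dots,e_5\}\subset\mathbb Z_2^5$. For each nonempty $U\subseteq[5]$,
let $\mu_U$ spread mass $1/2$ evenly over $\{e_a:a\in U\}$ and mass $1/2$ evenly
over the rest of $D$. Let $Z_2,\dots,Z_n$ be independent, with laws that cycle
through these $31$ measures. Let $Y_1$ be uniform and independent of them, and
put $Y_i=Y_{i-1}+Z_i$. The character indexed by $U$ has mean zero under $\mu_U$.
So any $31$ consecutive increments have a uniform sum.

Let $x_i$ be the class of $Y_i$ modulo the all-ones vector $\mathbf 1$, and let
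$\pi$ be the law of $x$. This is an MRF on the path with $16$ symbols. Its
multi-step transition probabilities take finitely many values, so it is
$\Omega(1)$-bounded.

The configuration $x$ determines all the increments. A sum of two increments has
weight at most $2$, so it too is determined by its class. Consequently,
resampling $x_i$ and resampling $Y_i$ have the same effect on $x$. At an interior
site, both resample two consecutive increments given their sum. At an end, both
resample one increment freely. The sampler for $x$ is therefore a quotient of the
sampler for $Y$. \medskip

\noindent{\bf The spectral gap.} It suffices to treat $Y$. Its values on the
skeleton $\Lambda=\{1,32,\dots,n\}$ are independent. Given these values, the
segments between skeleton sites are independent. For $v\in\Lambda$, let $A_v$ be
the set of sites at distance less than $31$ from $v$. For any function $h$, the
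Markov property shows that $E_\Lambda R_{A_v}h$ does not depend on $Y_v$. Two
applications of the Efron--Stein inequality give
\[
 \Var h=\norm{h-E_\Lambda h}^2+\Var(E_\Lambda h)
 \le2\sum_{v\in\Lambda}\norm{h-R_{A_v}h}^2.
\]
The sampler on $A_v$ is irreducible for every boundary condition. Indeed, its
moves can swap adjacent increments and replace $(e_a,e_a)$ by $(0,0)$. They thus
bring the increments to a normal form determined by their sum. If $A_v$ contains
an end of the path, they can make all the increments zero. Only finitely many
such local chains occur, so $\norm{h-R_{A_v}h}^2=O(\ip h{L_{A_v}h})$. Each site
lies in at most two of the sets $A_v$. Hence $P$ has gap $\Omega(1/n)$. \medskip

\noindent{\bf A stable function of high degree.} Let $f=(-1)^{(Y_1+Y_n)_1}$,
which is a function of $x$. Interior updates preserve it, so $\ip f{Lf}\le2$. Its
normalized projection $\nu$ on $V_{32}$ therefore satisfies
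$\ip f\nu\ge\sqrt{15/16}>0.9$.

If $|S|\le n/100$, there are sites $i$ and $i+31$ with no member of $S$ strictly
between them. Condition on all $x_j$ with $j\le i$ or $j\ge i+31$. The sum
$Z_{i+1}+\dots+Z_{i+31}$ then takes two equally likely values. They differ by
$\mathbf 1$, and so give opposite values of $f$. Thus $E_Sf=0$. We conclude that
$f\perp\Pol_{\lfloor n/100\rfloor}$, and hence that
$\dist_{\lfloor n/100\rfloor}(\nu)\ge\ip f\nu>0.9$.

Now let $m=\lfloor n/200\rfloor$ and $g\in\G_m$. On a path
$P\Pol_r\subseteq\Pol_{r+1}$, so $\ip f{P^jg}=0$ for $j\le m$. The monomial $y^t$
is within $2e^{-m^2/(2t)}$ of a polynomial of degree $m$ on $[-1,1]$~\cite{SV}.
Thus $|\ip f{P^tg}|\le e^{-\Omega(\sqrt n)}$ for $t\le n^{3/2}$. For larger $t$
the same bound follows from the spectral gap, since $\E f=0$. Any function within
$1/2$ of $\nu$ has inner product at least $0.4$ with $f$. This forces
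$B\ge e^{\Omega(\sqrt n)}$.
\end{proof}

\end{document}
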